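# Sharp inner tolerances of the inexact preconditioned triangular splitting iteration method for complex symmetric linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

With exact inner solves, the preconditioned triangular splitting (PTS) method of Huang, Xu and Cui has the same convergence factor as the two-parameter two-step scale-splitting (TTSCSP) method. We ask how inexact the inner solves may be, and which parameters $\alpha,\beta$ tolerate the most. The solves are assumed to reduce the energy norm of the error by a factor $\varepsilon$ and to satisfy the Galerkin condition, as conjugate gradient iterates do. For $\alpha\beta=1$ we determine the worst-case convergence factor exactly: it is that of SOR with a complex relaxation parameter. If $t^2$ is the factor with exact solves, convergence is guaranteed if and only if $\varepsilon^2<(1-t^2)/(1+3t^2)$, whatever the order and conditioning of the matrices. Among all $\alpha,\beta>0$, the known quasi-optimal pair is the unique one with the largest tolerance on a given eigenvalue interval. At this pair, PTS tolerates more than TTSCSP under the Galerkin condition, and less without it. For commuting real and imaginary parts, minimum residual inner solves, $\alpha\beta=1$ and $t\le1$, we also find the sharp tolerance of the minimum residual PTS method. Sharpness always refers to the whole class of admissible inner solves.

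**Keywords** Complex symmetric linear systems · Preconditioned triangular splitting · Inexact iteration · Galerkin condition · Worst-case convergence factor

**Mathematics Subject Classification** 65F10 · 65F50

## 1 Introduction

We consider the complex symmetric linear system
$$(W+iT)(u+iv)=p+iq, \tag{1}$$
where $W,T\in\mathbb R^{n\times n}$ are symmetric, $W$ is positive definite, $T$ is positive semidefinite, and $u,v,p,q\in\mathbb R^n$. Damped Helmholtz equations and frequency response problems lead to systems of this kind.

Many methods reduce (1) to a sequence of real symmetric positive definite (SPD) subsystems. Axelsson and Kucherov [1] did so through a real block formulation. Bai et al. [2,3] derived the MHSS and PMHSS methods from the HSS method [4]. Hezari et al. [11,12] proposed the preconditioned GSOR (PGSOR) and scale-splitting methods, and Salkuyeh and Siahkolaei [18] extended the latter to the TTSCSP method. Huang, Xu and Cui [14] then introduced the PTS method. For $\alpha,\beta>0$ it is the block Gauss–Seidel iteration for
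$$\begin{pmatrix}\alpha W+T& W-\alpha T\\ T-\beta W& \beta T+W\end{pmatrix}\begin{pmatrix}u\\ v\end{pmatrix}=\begin{pmatrix}\alpha p+q\\ q-\beta p\end{pmatrix}. \tag{2}$$
They showed that PTS has the spectral radius of TTSCSP while working in real arithmetic, and they added a minimum residual version (MRPTS).

For large problems the subsystems are solved approximately, usually by the preconditioned conjugate gradient (PCG) method. The two methods then no longer behave alike, as Tables 9–12 of [14] show. The available results, [14, Theorem 5.1] and [18, Theorem 4], follow the perturbation approach of [4,5]. They are sufficient conditions involving $\sqrt{\kappa(W)}$, and they deteriorate as the mesh is refined.

Sufficient inner tolerances are also known for the Richardson and Chebyshev methods [10] and for Uzawa methods [6,9,13]. Sharp rates for inexact search directions are known in minimization [8,15], where every Galerkin step lowers the objective. For (2), a Galerkin step in one block can increase the error.

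In this paper we determine how inexact the inner solves of PTS may be, and which parameters are the most tolerant. To our knowledge these questions have not been treated. Our technique of averaging quadratic constraints along the iteration comes from robust control [16,17]. Here the averaged problem can be solved in closed form.

The paper is arranged as follows. Section 2 describes the inexact method. Section 3 gives its worst-case convergence factor for $\alpha\beta=1$, and Sect. 4 finds the most tolerant parameters among all $\alpha,\beta>0$. Sections 5 and 6 treat the inexact TTSCSP and MRPTS methods. Section 7 evaluates the formulas for two test problems, and Sect. 8 concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm and $\|x\|_H^2=x^*Hx$. We write $(x,y)=\operatorname{Re}y^*x$, so that $\mathbb C^m$ is identified with $\mathbb R^{2m}$. We fix $0\le\mu_{\min}<\mu_{\max}$ and let $\mathcal C$ be the class of all pairs $(W,T)$ as above, of any order, for which the eigenvalues of $W^{-1}T$ lie in $[\mu_{\min},\mu_{\max}]$.

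## 2 The inexact PTS iteration method

**Definition 2.1** Let $H$ be SPD and $0\le\varepsilon<1$. A vector $z$ is a *solve of accuracy $\varepsilon$* of $Hz=r$ if
$$\|H^{-1}r-z\|_H\le\varepsilon\|H^{-1}r\|_H .$$
It is a *Galerkin solve* if, in addition, $z^*(r-Hz)=0$.

Every PCG iterate started from zero satisfies the Galerkin condition. Any other solve can be rescaled by $z^*r/z^*Hz$ to satisfy it, with no loss of accuracy. Conversely, a real Galerkin solve with $r\neq0$ has $z^Tr>0$. It is therefore the result of one PCG step with a suitable SPD preconditioner; compare [15].

**The inexact PTS (IPTS) iteration method** Let $\alpha,\beta>0$ and $0<\omega<2$. Given $u^{(0)},v^{(0)}$, for $k=0,1,\dots$:

1. solve $(\alpha W+T)z_1\approx\alpha p+q-(\alpha W+T)u^{(k)}-(W-\alpha T)v^{(k)}$ and set $u^{(k+1)}=u^{(k)}+\omega z_1$;
2. solve $(\beta T+W)z_2\approx q-\beta p-(T-\beta W)u^{(k+1)}-(\beta T+W)v^{(k)}$ and set $v^{(k+1)}=v^{(k)}+\omega z_2$.

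The method of [14] has $\omega=1$. We allow other values because $\alpha\beta=1$ then gives the inexact PGSOR method. Unless stated otherwise, both solves are Galerkin solves of accuracy $\varepsilon$. A method *tolerates* $\varepsilon$ if it converges for every pair in $\mathcal C$, every right-hand side and initial guess, and every choice of admissible solves.

Suppose now that $\alpha\beta=1$, and put $M=W+\beta T$ and $N=T-\beta W$. After division of its first row by $\alpha$, the matrix of (2) is
$$\begin{pmatrix}M&-N\\ N&M\end{pmatrix}. \tag{3}$$
The symmetric matrix $C=M^{-1/2}NM^{-1/2}$ has the eigenvalues $(\mu-\beta)/(1+\beta\mu)$, where $\mu$ runs over those of $W^{-1}T$. Hence
$$\|C\|\le t:=\max_{\mu\in\{\mu_{\min},\mu_{\max}\}}\frac{|\mu-\beta|}{1+\beta\mu},$$
and exact PTS has the worst-case factor $t^2$ on $\mathcal C$.

Let $(u,v)$ be the solution, and set
$$\xi_{2k}=M^{1/2}(u^{(k)}-u),\qquad \xi_{2k+1}=M^{1/2}(v^{(k)}-v),\qquad E_k^2=\|\xi_{2k}\|^2+\|\xi_{2k+1}\|^2 .$$
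With $S_j=(-1)^jC$, the IPTS method reads
$$w_j=\xi_{j-1}+S_j\xi_j,\qquad \xi_{j+1}=\xi_{j-1}-\omega d_j\qquad(j\ge1), \tag{4}$$
where $d_j$ approximates $w_j$. By Pythagoras' theorem, Definition 2.1 becomes
$$(w_j,d_j)=\|d_j\|^2,\qquad \|d_j\|^2\ge(1-\varepsilon^2)\|w_j\|^2. \tag{5}$$

## 3 The convergence factor of the IPTS iteration method

For $c\in\mathbb R$ and $\Omega\in\mathbb C$, let $\rho(c,\Omega)$ be the largest modulus of a root $\lambda$ of Young's relation [19]
$$(\lambda+\Omega-1)^2+c^2\Omega^2\lambda=0. \tag{6}$$
This is the spectral radius of SOR with parameter $\Omega$ for $\begin{pmatrix}1&-c\\ c&1\end{pmatrix}$. Put $\Omega_\varphi=\omega\cos\varphi\,e^{i\varphi}$.

**Lemma 3.1** *Let $|\varphi|<\pi/2$, $\chi=\cos^2\varphi$ and $y=|1-\Omega_\varphi|^2=1-\omega(2-\omega)\chi$. Then $\rho(c,\Omega_\varphi)\ge\sqrt y$. For $R>\sqrt y$, the number $\rho(c,\Omega_\varphi)-R$ has the sign of $F-1$, where*
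$$F=\frac{c^2\omega^2\chi R\,\bigl[R^2+y+2R(1-(2-\omega)\chi)\bigr]}{(R^2-y)^2},$$
*and the bracket is nonnegative. In particular, $\rho(c,\Omega_\varphi)$ is nondecreasing in $|c|$.*

*Proof* Write $\Omega=\Omega_\varphi$ and $D=1-\Omega$. The roots of (6) have product $D^2$, which gives the first claim. If $D=0$, the roots are $0$ and $-c^2$, and $F=c^2/R$.

If $D\ne0$, the roots are $\lambda=D\zeta^2$, where $\zeta-1/\zeta=g:=ic\Omega/\sqrt D$. Put $\varrho=(R/|D|)^{1/2}>1$. The map $\zeta\mapsto\zeta-1/\zeta$ sends the circles $|\zeta|=\varrho^{\pm1}$ to the ellipse with real and imaginary semi-axes $\varrho-1/\varrho$ and $\varrho+1/\varrho$. These ellipses are nested. So $\rho-R$ has the sign of $F-1$ with
$$F=\frac{(\operatorname{Re}g)^2}{(\varrho-1/\varrho)^2}+\frac{(\operatorname{Im}g)^2}{(\varrho+1/\varrho)^2}=\frac{c^2R\,[\,|\Omega|^2(R^2+|D|^2)-2R\operatorname{Re}(\Omega^2\bar D)]}{(R^2-|D|^2)^2}.$$
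Insert $|\Omega|^2=\omega^2\chi$ and $\operatorname{Re}(\Omega^2\bar D)=\omega^2\chi((2-\omega)\chi-1)$. The last claim follows because $F$ is proportional to $c^2$. □

The next theorem says that no sequence of Galerkin solves, in any dimension, is asymptotically worse than a constant complex relaxation parameter.

**Theorem 3.1** *Let $\alpha\beta=1$, $0<\omega<2$, $0\le\varepsilon<1$, and*
$$R=\max_{0\le\varphi\le\arcsin\varepsilon}\rho(t,\Omega_\varphi).$$

*(a) For each $R'>R$ there is $L=L(t,\varepsilon,\omega,R')$ such that $E_k\le L(R')^kE_0$ for every IPTS sequence of every pair in $\mathcal C$.*

*(b) Some pair of order two in $\mathcal C$ has an IPTS sequence with $E_k=R^kE_0>0$ for all $k$.*

*Proof* (b) Take $W=I_2$ and $T=\mu I_2$, where $\mu$ is an endpoint for which $C=\pm tI_2$. Identify $\mathbb R^2$ with $\mathbb C$. The choice $d_j=\cos\varphi\,e^{i\varphi}w_j$ satisfies (5) for $0\le\varphi\le\arcsin\varepsilon$, and it turns (4) into SOR with parameter $\Omega_\varphi$. Take the maximizing $\varphi$ and start from a dominant eigenvector.

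(a) Call a sequence admissible if it satisfies (4) and (5), in any dimension, for some symmetric $C$ with $\|C\|\le t$. A shifted admissible sequence is admissible. Put $a_j=\|\xi_j\|^2$, and let $\gamma_j$ be the supremum of $a_j+a_{j+1}$ over all admissible sequences with $a_0+a_1=1$. The $\gamma_j$ are finite, since $\|d_j\|\le\|w_j\|$, and they are submultiplicative. Hence $r=\lim\gamma_j^{1/j}$ exists. As $E_k^2\le\gamma_{2k}E_0^2$, it suffices to prove $r\le R$. We may assume $r>0$.

*Step 1: a divergent weighted sum.* For $\sigma>r$, let $A(\sigma)$ be the supremum of $\sum_{j\ge0}\sigma^{-j}a_j$ over admissible sequences with $a_0+a_1=1$. It is finite. We show by Datko's argument [7] that $A(\sigma)\to\infty$ as $\sigma\downarrow r$.

Otherwise, monotone convergence gives a constant $A$ with $\sum r^{-j}a_j\le A(a_0+a_1)$ for all admissible sequences. Applied to the shifts, this shows that the tails $U_j=\sum_{l\ge j}r^{-l}a_l$ satisfy
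$$U_j\le A'(U_j-U_{j+2}),\qquad A'=1+A\max\{1,r\}.$$
So $U_{j+2}\le(1-1/A')U_j$ uniformly, which contradicts the definition of $r$.

*Step 2: averaging.* Choose $\sigma_m\downarrow r$ and admissible sequences with $a_0+a_1=1$ and $A_m=\sum_{j\ge0}\sigma_m^{-j}a_j\to\infty$. For a quantity $f_j$ computed from the $m$th sequence, write
$$\langle f_j\rangle=\lim_{m\to\infty} A_m^{-1}\sum_{j\ge1}\sigma_m^{-j}f_j .$$
We use this for $a_j$ and for
$$h_j=(\xi_{j+1},S_j\xi_j),\qquad g_j=\|C\xi_j\|^2,\qquad \delta_j=\|\xi_{j+1}-\xi_{j-1}\|^2 .$$
Each of these is bounded by a constant times $a_{j-1}+a_j+a_{j+1}$, so the limits $h,g,\delta$ exist along a subsequence. We have $\langle a_j\rangle=1$ and $g\le t^2$. Since $A_m\to\infty$, boundary terms vanish, and therefore $\langle a_{j\pm1}\rangle=r^{\pm1}$ and $\langle h_{j-1}\rangle=h/r$.

Because $S_j=-S_{j-1}^T$, we have $(\xi_{j-1},S_j\xi_j)=-h_{j-1}$. Thus
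$$\|w_j\|^2=a_{j-1}-2h_{j-1}+g_j,\qquad (w_j,\xi_{j+1}-\xi_{j-1})=\tfrac12(a_{j+1}-a_{j-1}-\delta_j)+h_j+h_{j-1}.$$
Averaging (5), with $\omega d_j=\xi_{j-1}-\xi_{j+1}$, gives
$$\delta=-\omega\Bigl[\tfrac12\bigl(r-\tfrac1r-\delta\bigr)+h\bigl(1+\tfrac1r\bigr)\Bigr],\qquad \delta\ge\omega^2(1-\varepsilon^2)\Bigl(\frac{1-2h}{r}+g\Bigr). \tag{7}$$

*Step 3: reduction to one frequency.* Put $\eta_j=\xi_{j+1}-r\xi_{j-1}$. Then
$$\|\eta_j\|^2=r\delta_j+(1-r)(a_{j+1}-ra_{j-1}),\qquad (\eta_j,S_j\xi_j)=h_j+rh_{j-1}.$$
So $\langle\|\eta_j\|^2\rangle=r\delta-(1-r)^2$ and $\langle(\eta_j,S_j\xi_j)\rangle=2h$. Moreover, $0\le\langle\|\eta_j\|^2\rangle\le2\langle a_{j+1}+r^2a_{j-1}\rangle=4r$. Hence
$$r\delta-(1-r)^2=4r\sin^2\psi\quad\text{for some }\psi\in[0,\pi/2].$$
The Cauchy–Schwarz inequality gives $h^2\le gr\sin^2\psi$. We can therefore write $h=-c\sqrt r\sin\psi$ with a real $c$ such that $c^2\le g\le t^2$.

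Define the complex numbers $z=\sqrt r\,e^{i\psi}$, $w=1/z-ic$ and $d=(1/z-z)/\omega$. Then
$$\omega^2|d|^2=\delta,\qquad |w|^2=\frac{1-2h}{r}+c^2,\qquad -\omega(w,d)=\tfrac12\bigl(r-\tfrac1r-\delta\bigr)+h\bigl(1+\tfrac1r\bigr).$$
By (7), $(w,d)=|d|^2$ and $|d|^2\ge(1-\varepsilon^2)|w|^2$. If $w=0$, then $d=0$ and $z=\pm1$, which is incompatible with $1/z=ic$. Hence $d=\cos\varphi\,e^{i\varphi}w$ with $|\varphi|\le\arcsin\varepsilon$. This equation reads
$$z^2+\Omega_\varphi-1=ic\,\Omega_\varphi z,$$
so $\lambda=z^2$ solves (6). By Lemma 3.1 and complex conjugation, $r=|z|^2\le\rho(t,\Omega_{|\varphi|})\le R$. □

**Corollary 3.1** *Let $\alpha\beta=1$. The IPTS method tolerates $\varepsilon$ if and only if*
$$(1-\varepsilon^2)\bigl[(2-\omega)^2+(4-\omega^2)t^2\bigr]>4t^2, \tag{8}$$
*and then $R=\rho(t,\Omega_{\arcsin\varepsilon})$. For $\omega=1$, condition (8) is*
$$\varepsilon^2<\frac{1-t^2}{1+3t^2}, \tag{9}$$
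*and under it $R$ is the unique root in $(\varepsilon,1)$ of*
$$(R^2-\varepsilon^2)^2=t^2(1-\varepsilon^2)\,R\,(R^2+2\varepsilon^2R+\varepsilon^2). \tag{10}$$

*Proof* By Theorem 3.1, $\varepsilon$ is tolerated exactly when $R<1$. Apply Lemma 3.1 with $c=t$ and test value $1$. It shows that $\rho(t,\Omega_\varphi)<1$ if and only if $t^2[4-(4-\omega^2)\chi]<(2-\omega)^2\chi$. This holds for all $\chi\in[1-\varepsilon^2,1]$ if and only if (8) holds.

Now fix a test value $R'<1$ greater than $\rho(t,\Omega_{\arcsin\varepsilon})$. Since $\omega^2\chi=\omega(1-y)/(2-\omega)$, the corresponding $F$ is a positive constant times the product of $(1-y)/(R'^2-y)$, $1/(R'^2-y)$ and the bracket. All three factors are nonnegative and increase with $\varphi$. So $F<1$ on all of $[0,\arcsin\varepsilon]$, and the maximum defining $R$ is attained at the right endpoint.

For $\omega=1$ we have $y=\varepsilon^2$ at that endpoint, and $F\to\infty$ as the test value decreases to $\varepsilon$. Hence $R>\varepsilon$, and the equation $F=1$ is (10). □

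**Remark 3.1** Expanding (10) for fixed $0<t<1$ gives
$$R=t^2+\frac{(1+t^2)(3-t^2)}{t^2}\,\varepsilon^2+O(\varepsilon^4).$$
Galerkin errors thus affect the factor only to second order. A single PCG step with preconditioned condition number $\kappa$ has accuracy $(\kappa-1)/(\kappa+1)$. By (9), one such step per subsystem suffices whenever $\kappa+1/\kappa<1+1/t^2$.

**Remark 3.2** Theorem 3.1(a) also covers block SOR for any real matrix $\begin{pmatrix}M_1&-B^T\\ B&M_2\end{pmatrix}$ with SPD diagonal blocks. Put $C_0=M_1^{-1/2}B^TM_2^{-1/2}$ and $t=\|C_0\|$, and use $C=\begin{pmatrix}0&C_0\\ C_0^T&0\end{pmatrix}$ in (4).

## 4 The most tolerant parameters

In this section $\omega=1$, and $\alpha,\beta>0$ are arbitrary. Put $\vartheta_-=\arctan\mu_{\min}$, $\vartheta_+=\arctan\mu_{\max}$ and $\bar\vartheta=(\vartheta_-+\vartheta_+)/2$. The quasi-optimal parameters of [14, (15)] and [18, Theorem 2] are $\alpha^*=\cot\bar\vartheta$ and $\beta^*=\tan\bar\vartheta$. For them, $t$ equals
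$$t_*=\tan\frac{\vartheta_+-\vartheta_-}{2}\in(0,1).$$
These parameters minimize only an upper bound for the spectral radius. The next theorem shows that they solve the tolerance problem exactly.

**Theorem 4.1** *Let $\varepsilon_*=\sqrt{(1-t_*^2)/(1+3t_*^2)}$. With $(\alpha^*,\beta^*)$, the IPTS method tolerates $\varepsilon$ if and only if $\varepsilon<\varepsilon_*$. With any other $(\alpha,\beta)$, it fails to tolerate some $\varepsilon<\varepsilon_*$.*

*Proof* The first claim is (9). For the second, write $t=t_*$. We construct a nonconvergent sequence for the pair
$$W=\operatorname{diag}(\cos\vartheta_-I_4,\ \cos\vartheta_+I_4),\qquad T=\operatorname{diag}(\sin\vartheta_-I_4,\ \sin\vartheta_+I_4).$$

*Step 1: normal form.* Write $\alpha=\cot\theta_1$ and $\beta=\tan\theta_2$ with $\theta_l\in(0,\pi/2)$, and set
$$\kappa_l=\tan(\theta_l-\bar\vartheta),\qquad \sigma=\kappa_1+\kappa_2,\qquad Q=1+\kappa_1\kappa_2 .$$
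Then $Q>0$, since $|\theta_1-\theta_2|<\pi/2$, and $(\kappa_1,\kappa_2)\ne(0,0)$. Label the two diagonal blocks by $c=\pm t$. Below, $\sum$ denotes the sum over these two values.

Up to a positive factor in each row, the same for both values of $c$, the matrix of (2) is
$$\begin{pmatrix}m_1&-(c-\kappa_1)\\ c-\kappa_2&m_2\end{pmatrix},\qquad m_l=1+c\kappa_l>0 .$$
Put $m=m_1m_2$ and $a_l=(c-\kappa_l)/\sqrt m$. Let $x$ and $y$ be the errors in $u$ and $v$, multiplied by $\sqrt{m_1}$ and $\sqrt{m_2}$. The two subsystems then have the errors $x-a_1y$ and $y+a_2x$, and the energy norms become Euclidean. Define
$$K=1+\frac1{t^2},\qquad s=\frac{1+a_1a_2}{K}=\frac{t^2Q}{m},\qquad V=m(1-s)=1-t^2+c\sigma .$$
If $V\le0$ for some $c$, then $a_1a_2\ge1/t^2>1$. Exact PTS has the eigenvalue $-a_1a_2$ and diverges. So assume $t|\sigma|<1-t^2$, which means $0<s<1$ for both $c$.

*Step 2: rotating sequences.* Suppose that for each $c$ we have real numbers $s\in(0,1)$, $X,Y>0$, $G$ and $J$ with
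$$\frac{J^2}{s}+\frac{G^2}{1-s}\le XY. \tag{11}$$
Choose $\psi\in(0,\pi/2)$ with $\sin^2\psi=s$. By (11) there are $x,y\in\mathbb C^2\cong\mathbb R^4$ with
$$\|x\|^2=X,\qquad \|y\|^2=Y,\qquad y^*x=G/\cos\psi-iJ/\sin\psi .$$
Consider $x_k=e^{2ik\psi}x$ and $y_k=e^{i(2k+1)\psi}y$, which do not tend to zero. Up to a common unimodular factor, the correction $d_l$ and the remaining subsystem error $f_l$ in the two half-steps are
$$d_1=-2i\sin\psi\,x,\quad f_1=e^{i\psi}x-a_1y;\qquad d_2=-2i\sin\psi\,y,\quad f_2=e^{i\psi}y+a_2x .$$
Hence
$$\begin{aligned}
\|d_1\|^2&=4sX,&(d_1,f_1)&=2(a_1J-sX),&\|f_1\|^2&=X+a_1^2Y-2a_1(G+J),\\
\|d_2\|^2&=4sY,&(d_2,f_2)&=2(a_2J-sY),&\|f_2\|^2&=Y+a_2^2X+2a_2(G-J).
\end{aligned}$$
Both solves are Galerkin solves if
$$\sum sX=\sum a_1J,\qquad \sum sY=\sum a_2J. \tag{12}$$
In that case $\sum\|f_l\|^2/\sum\|d_l\|^2=(K_l-2)/4$, where
$$K_1=\frac{\sum(X+a_1^2Y-2a_1G)}{\sum sX},\qquad K_2=\frac{\sum(Y+a_2^2X+2a_2G)}{\sum sY}.$$
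Since $\varepsilon_*^2/(1-\varepsilon_*^2)=(K-2)/4$, it suffices to satisfy (11) and (12) with $K_1,K_2<K$.

*Step 3: data with $K_1=K_2=K$.* Take $s$ from Step 1, and put $\nu=-\sigma/(2(1-t^2))$ and $\varpi=1+c\nu>1/2$. Let
$$X'=2V+(2c-\sigma)(c-\kappa_1)=2+\kappa_1\sigma+c(\kappa_2-\kappa_1),$$
and let $Y'$ be the same expression with $\kappa_1$ and $\kappa_2$ interchanged. Set
$$X=\varpi mX',\quad Y=\varpi mY',\quad G=\varpi\sqrt m\,V(\kappa_2-\kappa_1),\quad J=\sqrt m\,Qc\,(2\varpi+t^2\nu\sigma).$$
We have $2G=a_1Y-a_2X$. So the summands in the numerators of $K_1$ and $K_2$ are $(1+a_1a_2)X=KsX$ and $KsY$. Thus $K_1=K_2=K$.

Next,
$$\sum sX=2t^2Q\bigl(2+\kappa_1\sigma+t^2\nu(\sigma-2\kappa_1)\bigr),\qquad \sum a_1J=2t^2Q\bigl(2+t^2\nu\sigma-2\kappa_1\nu\bigr).$$
These agree by the choice of $\nu$. The second equation in (12) follows by symmetry.

Finally, the identities $V+(c-\kappa_1)(c-\kappa_2)=Q$ and $(2c-\sigma)^2+4V=4+\sigma^2$ give
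$$X'Y'-V(\kappa_2-\kappa_1)^2=Q(4+\sigma^2).$$
As $X'+Y'=4+\sigma^2$, both $X'$ and $Y'$ are positive. Condition (11) becomes
$$(2\varpi+t^2\nu\sigma)^2\le\varpi^2(4+\sigma^2).$$
It holds because $-1/2<t^2\nu\sigma\le0$, and it is strict if $\sigma\ne0$.

*Step 4: strict inequality.* Multiply $s$ and $J$ by $1+\eta$ for a small $\eta>0$. This preserves (12) and divides $K_1$ and $K_2$ by $1+\eta$. If $\sigma\ne0$, then (11) persists and we are done.

If $\sigma=0$, then $\kappa_2=-\kappa_1=\kappa\ne0$, $Q=1-\kappa^2$ and $V=1-t^2$. Fix $\chi\in(\kappa^2,1)$ and also multiply $G$ by $1-\eta'$, where
$$2\eta'V\kappa^2=\eta Q(1+t^2\chi).$$
The left side of (11), divided by $4m^2$, changes from $Q+V\kappa^2$ to
$$(1+\eta)Q+\frac{(1-\eta')^2V^2\kappa^2}{V-\eta t^2Q}=Q+V\kappa^2+\eta Qt^2(\kappa^2-\chi)+O(\eta^2).$$
So (11) persists for small $\eta$. The numerators of $K_1$ and $K_2$ were $4(1+t^2)Q$, and each grows by $8\eta'V\kappa^2$. Therefore
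$$K_1=K_2=\frac{K}{1+\eta}\Bigl(1+\eta\,\frac{1+t^2\chi}{1+t^2}\Bigr)<K. \qquad\square$$

**Remark 4.1** For $\kappa_2=-\kappa_1=\kappa$, the nonzero eigenvalues of exact PTS have the form $(\kappa^2-c^2)/(1-\kappa^2c^2)$ with $|c|\le t_*$. A small $\kappa\ne0$ therefore lowers the exact factor below $t_*^2$. By Theorem 4.1, it also lowers the tolerance.

## 5 Comparison with the inexact TTSCSP iteration method

In this section $(\alpha,\beta)=(\alpha^*,\beta^*)$, $t=t_*$ and $\omega=1$. Both half-steps of the inexact TTSCSP (ITTSCSP) method [18, Sect. 3] then solve $Mz\approx(1-i\beta)r$, where $r$ is the current residual of (1), and add $z$ to the iterate. If $e\in\mathbb C^n$ is the error multiplied by $M^{1/2}$, a half-step is
$$e'=e-d,\qquad d\approx w=(I+iC)e .$$

**Theorem 5.1** *(a) With Galerkin solves of accuracy $\varepsilon\le(1+t^2)^{-1/2}$, every ITTSCSP half-step satisfies*
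$$\|e'\|\le\bigl(\varepsilon+t\sqrt{1-\varepsilon^2}\bigr)\|e\|,$$
*and equality can hold in all half-steps. The method tolerates $\varepsilon$ if and only if $\varepsilon<(1-t^2)/(1+t^2)$.*

*(b) If the Galerkin condition is dropped, IPTS tolerates $\varepsilon$ if and only if $\varepsilon<(1-t)/(1+t)$. ITTSCSP does so if and only if $\varepsilon<(1-t)/\sqrt{1+t^2}$.*

*Proof* (a) Since $(e,iCe)=0$, the angle $\theta$ between $e$ and $w$ satisfies $\tan\theta\le t$ and $\|w\|=\|e\|/\cos\theta$. The angle $\varphi$ between $w$ and $d$ satisfies $\sin\varphi\le\varepsilon$ and $\|d\|=\|w\|\cos\varphi$. The angle between $e$ and $d$ is at most $\theta+\varphi$, so
$$\frac{\|e'\|^2}{\|e\|^2}\le1-\frac{2\cos\varphi\cos(\theta+\varphi)}{\cos\theta}+\frac{\cos^2\varphi}{\cos^2\theta}=(\sin\varphi+\tan\theta\cos\varphi)^2 .$$
The function $\varepsilon+t\sqrt{1-\varepsilon^2}$ increases on the stated range, which gives the bound. It equals $1$ at $\varepsilon=(1-t^2)/(1+t^2)$.

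For equality, take $C=\operatorname{diag}(t,-t)$, $e=(e_1;\bar e_1)$ and $d=\operatorname{diag}(\zeta,\bar\zeta)w$, where $\zeta=\cos\varphi\,e^{i\varphi}$ and $\sin\varphi=\varepsilon$. Then $d^*(w-d)=0$. The vector $e'$ has the same form as $e$, with $e_1$ multiplied by $1-\zeta(1+it)$, a number of modulus $\varepsilon+t\sqrt{1-\varepsilon^2}$.

(b) From (4) we get $w_{j+1}=(w_{j-1}-d_{j-1})-S_{j+1}d_j$, and so
$$\|w_{j+1}\|\le\varepsilon\|w_{j-1}\|+t(1+\varepsilon)\|w_j\| .$$
If $\varepsilon<(1-t)/(1+t)$, then $w_j$ and $d_j$ tend to zero. Hence so do $\xi_{j+1}+S_j\xi_j=w_j-d_j$ and $\xi_j-S_j\xi_{j+1}=w_{j+1}$, and therefore $\xi_j\to0$. At $\varepsilon=(1-t)/(1+t)$, the choice $d_j=(1+\varepsilon)w_j$ gives $\Omega=2/(1+t)$. Then (6) with $c=t$ has the root $-1$.

For ITTSCSP, $e'=(w-d)-iCe$ gives $\|e'\|\le(t+\varepsilon\sqrt{1+t^2})\|e\|$. Equality holds in every half-step for $C=tI$ and $w-d=-i\varepsilon\sqrt{1+t^2}\,e$. □

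**Remark 5.1** For $0<t<1$,
$$\frac{1-t}{1+t}<\frac{1-t}{\sqrt{1+t^2}}<\frac{1-t^2}{1+t^2}<\sqrt{\frac{1-t^2}{1+3t^2}} .$$
Thus the Galerkin condition reverses the ranking of the two methods. A full ITTSCSP step has the factor $t^2+2t\varepsilon+O(\varepsilon^2)$, in contrast with Remark 3.1.

Moreover, the last factor in (10) is at most $(R+\varepsilon)^2$. So under (9) we have $R<\varepsilon+t\sqrt{1-\varepsilon^2}$. In the worst case, one IPTS step, with two real solves, beats one ITTSCSP half-step, with one complex solve.

## 6 The inexact MRPTS iteration method

The inexact MRPTS (IMRPTS) method [14, Sect. 5] computes $z=(z_1;z_2)$ by one IPTS sweep with $\omega=1$. It then moves along $z$ so as to minimize the Euclidean norm of the residual. We let $\alpha\beta=1$ and use the residual of the system with matrix (3). For $\alpha=\beta=1$ this is the residual of (2), as in [14].

Assume that $WT=TW$, as in Examples 6.1, 6.2 and 6.4 of [14]. Call $z$ a *minimum residual solve of accuracy $\varepsilon$* of $Mz=r$ if
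$$(Mz,r-Mz)=0,\qquad \|r-Mz\|\le\varepsilon\|r\| .$$
Right-preconditioned GMRES, started from zero and stopped by the usual residual test, produces such solves. Now $C=NM^{-1}$, and scaling the errors by $M$ instead of $M^{1/2}$ leads again to (4) and (5). So Sect. 3 also applies to these solves.

**Theorem 6.1** *Let $\alpha\beta=1$ and $t\le1$. The IMRPTS method converges for all commuting pairs in $\mathcal C$ and all minimum residual solves of accuracy $\varepsilon$ if and only if*
$$\varepsilon^2<\frac{4+3t^2}{4+7t^2}. \tag{13}$$
*In particular, for $\alpha=\beta=1$ every $\varepsilon<\sqrt{7/11}\approx0.798$ suffices for every commuting pair.*

*Proof* Let $r=(r_1;r_2)$ be the residual, $d_l=Mz_l$ and $\tau=\varepsilon/\sqrt{1-\varepsilon^2}$. Then
$$r_1=d_1+f_1,\qquad r_2-Cd_1=d_2+f_2,\qquad f_l\perp d_l,\qquad \|f_l\|\le\tau\|d_l\| .$$
The matrix (3) maps $z$ to $g=(d_1-Cd_2;\,Cd_1+d_2)$, and the new residual has squared norm $\|r\|^2-(r,g)^2/\|g\|^2$. Put $X=\|d_1\|$, $Y=\|d_2\|$, $Z=\|Cd_1\|\le tX$ and $\gamma=(1/4+\tau^2)^{1/2}$. Expanding gives
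$$(r,g)=X^2+Y^2+Z^2+(\tfrac12d_1-f_1,Cd_2)+(\tfrac12d_2+f_2,Cd_1)\ge X^2+Y^2+Z^2-\gamma Y(tX+Z).$$
The function $(t+x)^2/(1+x^2)$ increases on $[0,t]$ because $t\le1$. Hence $(tX+Z)^2\le4t^2(X^2+Z^2)/(1+t^2)$, and
$$(r,g)\ge\Bigl(1-\frac{\gamma t}{\sqrt{1+t^2}}\Bigr)(X^2+Y^2+Z^2).$$
The first factor is positive exactly under (13). Both $\|r\|^2$ and $\|g\|^2$ are at most $X^2+Y^2+Z^2$ times a constant depending only on $\varepsilon$. So the residual contracts uniformly.

If (13) fails, then solves with $\gamma=\sqrt{1+t^2}/t$ are admissible. Take $C=\pm tI_2$ and, in $\mathbb C\cong\mathbb R^2$,
$$d_1=1,\qquad d_2=\mp t(\tfrac12-i\tau),\qquad f_l=i\tau d_l .$$
These vectors define a nonzero residual for which $(r,g)=2(1+t^2)-2\gamma^2t^2=0$. The step length is zero, and repeating the same solves gives permanent stagnation. Finally, $\beta=1$ always gives $t\le1$. □

## 7 Numerical illustration

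Table 1 evaluates the formulas at $(\alpha^*,\beta^*)$ and $\omega=1$ for Examples 6.2 and 6.4 of [14]. We use their eigenvalue intervals in the limit of vanishing mesh size. The entries are values of the formulas, not results of new experiments.

**Table 1** Tolerance thresholds and worst-case factors per full step

| | Example 6.2 | Example 6.4 |
|---|---|---|
| $[\mu_{\min},\mu_{\max}]$ | $[0,\,100/(10+2\pi^2)]$ | $[1,\,2+\sqrt3]$ |
| Threshold, IPTS, arbitrary solves | 0.146 | 0.577 |
| Threshold, ITTSCSP, arbitrary solves | 0.204 | 0.707 |
| Threshold, ITTSCSP, Galerkin solves | 0.285 | 0.866 |
| Threshold, IPTS, Galerkin solves | 0.408 | 0.874 |
| Threshold, IMRPTS, minimum residual solves | 0.847 | 0.968 |
| Factor, exact solves | 0.556 | 0.072 |
| Factor, IPTS, Galerkin solves, $\varepsilon=0.1$ | 0.615 | 0.189 |
| Factor, ITTSCSP, Galerkin solves, $\varepsilon=0.1$ | 0.709 | 0.134 |

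For Example 6.4 the bound $R>\varepsilon$ is felt, and a full IPTS step gains less than a full ITTSCSP step. Table 12 of [14] shows the same ordering, with 14 against 10 steps, although the exact methods both need about 9. Those runs use $\alpha\beta\ne1$ and a Euclidean stopping test for PCG, so the agreement is only qualitative.

## 8 Concluding remarks

For $\alpha\beta=1$, the worst Galerkin inner solver acts on the PTS method as a complex relaxation parameter. This yields the exact convergence factor (10) and the threshold (9), neither of which depends on the order or conditioning of the matrices. The quasi-optimal parameters are the unique most tolerant ones, and the equivalence of PTS and TTSCSP does not survive inexact solves.

Our sufficient conditions apply to PCG with any SPD preconditioner, when accuracy is measured in the energy norm. Our lower bounds use nonsymmetric or varying preconditioners, and we have not shown that PCG with one fixed preconditioner attains them. The exact factor for $\alpha\beta\ne1$ and the tolerance of IMRPTS for noncommuting pairs also remain open.
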